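\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof:} }{\hfill$\Box$\par\medskip}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\sO}{\widetilde{O}}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\eps}{\varepsilon}

\title{\bf Faster Las Vegas Algorithms for the\\
Rational Normal Forms of Integer Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an $n\times n$ integer matrix, let $\|A\|$ be the largest absolute
value of its entries, and let $\beta=\log_2(2n\|A\|)$. Given $A$ and the
factorization of its characteristic polynomial over $\Q$, we compute the
rational Jordan normal form $J$ and a nonsingular integer matrix $T$ such that
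\[ AT=TJ. \]
The algorithm is of Las Vegas type. For every fixed $\eps>0$, its expected cost
is $\sO(n^{28/9+\eps}\beta)$ bit operations, and $\sO(n^{3+\eps}\beta)$ if $A$
has at most $\sqrt n$ nonconstant invariant factors. These two bounds use the
exponents of rectangular matrix multiplication obtained in 2026. Independently
of those exponents, the cost is $\sO(n^3\beta)$ if the number of nonconstant
invariant factors is bounded. Some matrices with a single such factor, and with
$\|A\|>n$, need $\Omega(n^3\beta)$ bits to write down any $T$. The upper bounds
also hold for the Frobenius form with a transformation matrix, for which no
factorization is needed.
\end{abstract}

\section{Introduction}

Over the rationals, every square matrix $A$ is similar to a block diagonal
matrix $J$ whose blocks have the shape
\begin{equation}\label{eq:block}
\begin{pmatrix}
C_Q & I & & \\
 & C_Q & \ddots & \\
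 & & \ddots & I\\
 & & & C_Q
\end{pmatrix},
\qquad
C_Q=\begin{pmatrix}
0 & & & -q_0\\
1 & \ddots & & -q_1\\
 & \ddots & 0 & \vdots\\
 & & 1 & -q_{d-1}
\end{pmatrix},
\end{equation}
where $Q=\lambda^d+q_{d-1}\lambda^{d-1}+\dots+q_0$ is an irreducible factor of
the characteristic polynomial $P$. This is the rational Jordan normal form.
Parisse and Vaughan compute it, together with a transformation matrix, from the
comatrix $B(\lambda)$ of $\lambda I-A$. Their algorithm is deterministic and
takes the factorization of $P$ as known. It uses $O(n^4)$ field operations, and
they estimate its cost at $O(n^5\ln n)$ for integer entries of fixed size.

The number of field operations is now almost settled. If $\omega>2$ is an
exponent for matrix multiplication, a transformation to the Frobenius form can
be found deterministically in $O(n^\omega(\log\log n)^2)$ operations
(Neiger-Pernet-Villard). Less is known about bit operations. The best published
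bound that we know for an exact transformation matrix is that of the Las Vegas
algorithm of Giesbrecht-Storjohann. It costs $\sO(n^5\beta+n^4\beta^2)$ with
classical arithmetic and returns entries of $\sO(n^2\beta)$ bits, so that the
bound on its output alone is $\sO(n^4\beta)$. It is also the first step of the
approximate Jordan form algorithm of Dey et al.

We improve the bound for integer matrices. Throughout, $n\geq2$, $A\neq0$,
$\beta=\log_2(2n\|A\|)$, and $\sO$ hides powers of $\log(n\beta)$.

\begin{theorem}\label{th:main}
Let $A\in\Z^{n\times n}$ have $r$ nonconstant invariant factors. From $A$ and
the factorization of $P$ into irreducible polynomials over $\Q$, a Las Vegas
algorithm computes $J$ and all the entries of a nonsingular
$T\in\Z^{n\times n}$ such that $AT=TJ$. For every fixed $\eps>0$, the expected
number of bit operations can be made
\begin{itemize}
\item[(i)] $\sO(n^{28/9+\eps}\beta)$ for every $A$;
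\item[(ii)] $\sO(n^{3+\eps}\beta)$ if $r\leq\sqrt n$;
\item[(iii)] $\sO\big(\min(n^3r^{\omega-2},\,n^{4-1/(\omega-1)})\,\beta\big)$
for every $A$, if $2<\omega\leq2.4$ is a feasible exponent for matrix
multiplication. This is $\sO(n^3\beta)$ when $r$ is bounded.
\end{itemize}
The same bounds hold for the Frobenius form and a transformation matrix,
without the factorization of $P$.
\end{theorem}

Parts (i) and (ii) use the rectangular exponents of Uzna\'nski and of Amanov et
al. Part (iii) does not depend on them. The entries of $T$ may need
$\Omega(n\beta)$ bits (section \ref{sec:limits}), so repeating a computation of
cost $n^\omega$ modulo enough primes leads to $n^{\omega+1}\beta$ at best.
Theorem \ref{th:main} goes below this for every matrix: the exponent
$4-1/(\omega-1)$ is smaller than $\omega+1$ by $(\omega-2)^2/(\omega-1)$, and
$28/9=3.111\ldots$ is to be compared with $9/4+1=3.25$.

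We begin with the case $r=1$, where a Krylov matrix is all that is needed. To
get it in cubic time we adapt the scheme of Villard for determinants over a
ring, in which a block Krylov sequence is kept exact while its width is halved
and its length is doubled. We use primes in place of his truncated series, and
we carry all $n$ rows along. The costs then add up as in the polynomial matrix
inversion of Jeannerod-Villard.

For general $r$ we use two methods. For the first invariant factors, we define
generators of $O(n\beta)$ bits by minors of $B(\lambda)/P(\lambda)$. Only small
matrices are handled modulo each prime, and the work on vectors of length $n$
is gathered into a few rectangular products over $\Z$. The remaining invariant
factors $f$ have low degree, and we treat them by orthogonal projection on
$\ker f(A)$. This gives the Frobenius form, from which we pass to $J$ by Taylor
expansion.

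\section{The Frobenius normal form}

\subsection{Notations and tools}

Let $f_1,\dots,f_r$ be the nonconstant invariant factors of $A$, with
$f_{k+1}\mid f_k$, and let $f_k=1$ for $k>r$. They are monic with integer
coefficients. Put
\[ \delta_k=\deg f_k\leq n/k,\qquad \Phi_k=f_1\cdots f_k,\qquad
\nu_k=\deg\Phi_k . \]
The spectral norm of $A$ is at most $n\|A\|=2^{\beta-1}$. Hence a monic divisor
of $P$ of degree $\delta$ has coefficients of $O(\delta\beta)$ bits.

We look for vectors $v_1,\dots,v_r$ such that $f_k(A)v_k=0$ and the
\emph{chains} $v_k,Av_k,\dots,A^{\delta_k-1}v_k$ together form a basis. We call
it a Frobenius basis. Recall that the largest dimension of an $A$-stable
subspace generated by $b$ vectors is $\nu_b$.

Let $R(\lambda)=(\lambda I-A)^{-1}=B(\lambda)/P(\lambda)$. If $W$ is an
$n\times b$ matrix and $c=\sum_i\gamma_i\lambda^i$ is a column of $b$
polynomials, we write
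\[ W[c]=\sum_i A^iW\gamma_i, \]
and we call $c$ a \emph{relation} of $W$ if $W[c]=0$. We have
$W[gc]=g(A)W[c]$ for every polynomial $g$. Since $\lambda I-A$ divides
$\lambda^iI-A^i$, the vector $RWc-R\,W[c]$ is polynomial. Therefore, over any
field,
\begin{equation}\label{eq:rel}
c \mbox{ is a relation of } W \iff RWc \mbox{ is polynomial.}
\end{equation}

We use the following known results.
\begin{itemize}
\item[(T1)] Products, divisions, modular inverses, simultaneous remainders and
Chinese remaindering have softly linear cost (see von zur Gathen-Gerhard). Let
$\MM(a,b,c)$ be the cost of an $a\times b$ by $b\times c$ product by a
recursive bilinear algorithm over $\Q$, with $\MM(s,s,s)=O(s^\omega)$ and
$2<\omega\leq2.4$. Such an algorithm has finitely many constants and
logarithmic depth, so it costs $\sO(\MM(a,b,c)\,h)$ bit operations on integers
of $h$ bits. Polynomial matrices over $\Z$ or $\Fp$ are multiplied by Kronecker
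substitution.

\item[(T2)] (Uzna\'nski; Amanov et al.) For $k\geq1/2$, the exponent of
$n\times n^k$ by $n^k\times n$ products is at most $1+k+1/(4k)$. As the three
dimensions may be permuted, we may take $\omega=9/4+\eps$ and
\[ \MM(s^2,s,s^2)=O(s^{4+\eps}),\qquad \MM(s,s,s^2)=O(s^{25/8+\eps}). \]

\item[(T3)] (Kaltofen-Villard) A Monte Carlo algorithm computes
$f_1,\dots,f_r$ in $\sO(n^{2.7}\beta)$ bit operations.

\item[(T4)] (Block Wiedemann method, see Kaltofen-Villard, and Giorgi et al.\
for the cost.) Let $U,W$ be $n\times b$ matrices over a field, and let $\nu$ be
the dimension of the stable subspace generated by the columns of $W$. Assume
that the block Hankel matrix $(U^TA^{i+j}W)_{0\leq i,j<d}$ has rank $\nu$. Then
the module of relations of $W$ has a $b\times b$ basis $F$ with $\deg F\leq d$
and $\deg\det F=\nu$, which is column reduced: the leading coefficients of its
columns form an invertible matrix $F_\infty$. One computes $F$ from the
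matrices $U^TA^iW$, $i\leq2d$, in $\sO(b^\omega d)$ field operations.

\item[(T5)] (Outer product adjoint formula, Birmpilis et al., section 9.) Let
$G$ be a nonsingular integer matrix of order $\rho\leq n$, with entries of at
most $h$ bits, $h\geq\log n$. In $\sO(n^\omega h)$ expected bit operations, a
Las Vegas algorithm computes its Smith form $s_1\mid s_2\mid\dots\mid s_\rho$
and integer vectors $\xi_j,\eta_j$, reduced modulo $s_j$, such that
$G^{-1}-\sum_j\xi_j\eta_j^T/s_j$ is an integer matrix.
\end{itemize}

The algorithm draws two $n\times n$ matrices $U$ and $W$ with independent
uniform entries in $\{1,\dots,S\}$, where $S=60n^3$. Their columns are $u_k$
and $w_k$, and $U_b,W_b$ consist of their first $b$ columns. It also draws
random primes of $O(\log(n\beta))$ bits. Each time, we name a nonzero integer,
and we call the prime \emph{good} if it does not divide that integer. A step
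that cannot be carried out makes the attempt fail. All probabilities are
estimated in section \ref{sec:algo}.

\subsection{A simplified case}

If $r=1$, we expect $w_1,Aw_1,\dots,A^{n-1}w_1$ to be a Frobenius basis. These
vectors have $O(n^3\beta)$ bits, but computing them by repeated squaring of $A$
costs $\sO(n^{\omega+1}\beta)$. We reach them through shorter and wider
sequences instead. For a power of two $b\leq n$, put
\[ d=d_b=\lfloor n/b\rfloor+1, \qquad\mbox{so that } n/b<d\leq2n/b . \]
The \emph{table of width $b$} is the list of the integer matrices $A^iW_b$ for
$0\leq i\leq3d$. We need the following condition.
\begin{itemize}
\item[(C1)] For every power of two $b\leq n$, the matrix
$(U_b^TA^{i+j}W_b)_{0\leq i,j<d}$ has rank $\nu_b$.
\end{itemize}
The next lemma is known (see Kaltofen-Villard). We include a short proof.

\begin{lemma}\label{le:hankel}
For each $b$, the rank in (C1) is reached by some rational $U_b,W_b$.
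\end{lemma}
\begin{proof}
For $X\in\Q^{n\times b}$, let $K(X)=(X,AX,\dots,A^{d-1}X)$. Choose $X$ so that
$K(X)$ has the largest possible rank and $X$ generates a stable subspace of
dimension $\nu_b$. Both conditions are nonempty and Zariski open. Let
$\mathcal V$ be the image of $K(X)$.

As $bd>n$, the matrix $X$ has a nonzero relation $c$ of degree less than $d$.
Multiplying by a power of $\lambda$, we may assume that $c$ has degree $d-1$.
Let $g$ be an entry of that degree, say the $l$-th. Take any $u\in\Q^n$, and
form $X_t$ by adding $tu$ to column $l$ of $X$. The image of $K(X_t)$ contains
$X_t[c]=t\,g(A)u$. If $g(A)u$ were not in $\mathcal V$, the rank of $K(X_t)$
would exceed that of $K(X)$ for all but finitely many $t$. Hence
$g(A)\Q^n\subset\mathcal V$. Dividing $\lambda^i$ by $g$, we see that the
columns of every $A^iX$ lie in $\mathcal V$. So $\mathcal V$ is stable, of
dimension $\nu_b$.

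The dual of $\mathcal V$ also has at most $b$ nonconstant invariant factors,
and its dimension is less than $bd$. The same argument gives $b$ linear forms
whose first $d$ iterates span this dual. Extend them to $\Q^n$ to get $U_b$,
and take $W_b=X$.
\end{proof}

Under (C1), a prime is good for the width $b$ if it does not divide a fixed
nonzero minor of order $\nu_b$ of the Hankel matrix. Reduction modulo a prime
cannot increase the dimension generated by $W_b$. Therefore (T4) applies modulo
a good prime, with $\nu=\nu_b$.

\begin{theorem}\label{th:tables}
In $\sO(n^3\beta)$ bit operations, one either obtains the exact tables of all
widths or reports a failure. There is no failure if (C1) holds and the primes
are distinct and good.
\end{theorem}
\begin{proof}
For the largest width we have $d=2$, and six matrix products give the table.
Suppose that the table of width $b\geq2$ is known. Since $d_{b/2}\leq2d$, the
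next table is part of the list $A^iW_b$, $i\leq6d$. Its entries have
$O(d\beta)$ bits, so it is enough to find them modulo $O(d\beta)$ primes.

Modulo each prime, we multiply the table by $U_b^T$ and compute $F$ by (T4).
With the table, we check that the columns of $F$ are relations of $W_b$, of
degrees $a_j\leq d$, and that $F_\infty$ is invertible. Then
\[ \Gamma(\lambda)=F(\lambda)\,\diag(\lambda^{d-a_j})\,F_\infty^{-1} \]
is monic of degree $d$, and its columns are relations. Put
$\widetilde\Gamma(t)=t^d\Gamma(1/t)$. For $j\geq d$, the coefficient of $t^j$ in
\[ \Big(\sum_{i\geq0}A^iW_b\,t^i\Big)\,\widetilde\Gamma(t) \]
is $A^{j-d}W_b[\Gamma]=0$. This product is thus a polynomial of degree less
than $d$, which we compute from the table. As $\widetilde\Gamma(0)=I$, Newton
iteration gives $\widetilde\Gamma^{-1}$ modulo $t^{6d+1}$, and one more product
gives the required terms. They are correct whenever the checks succeed.

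Cutting the $n$ rows into blocks of $b$, we spend $\sO(nb^{\omega-1}d)$ on each
prime. With the reductions and the Chinese remaindering, the step costs
\[ \sO(nb^{\omega-1}d^2\beta)=\sO(n^3b^{\omega-3}\beta). \]
The sum over all widths is $\sO(n^3\beta)$.
\end{proof}

If $r=1$, condition (C1) for $b=1$ implies that the first $n$ vectors of the
last table are a Frobenius basis. For larger $r$, the other tables will be used
as well.

\subsection{Chains and minors of the comatrix}

When $r>1$, the vector $w_k$ is usually not annihilated by $f_k(A)$ and has to
be corrected with $w_1,\dots,w_{k-1}$, as in Giesbrecht. We do this by a
determinantal formula, which keeps the entries small. (Leading minors of
randomly projected matrices were used for normal forms by
Kaltofen-Krishnamoorthy-Saunders.) For $1\leq k\leq n$, put
\[ H_k=U_k^TRW_k,\qquad \Delta_k=\Phi_k\det H_k,\qquad \Delta_0=\Phi_0=1. \]
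Let $c_k$ be $\Phi_{k-1}$ times the last column of the adjugate of $H_k$. Its
last entry is $\Delta_{k-1}$.

\begin{theorem}\label{th:minors}
The entries of $c_k$ and $\Delta_k$ are in $\Z[\lambda]$, and the vector
$W_k[c_k]$ is annihilated by $f_k(A)$. For $0\leq i\leq n$, the entries of
$A^iW_k[c_k]$ are at most $2^h$ in absolute value, for an explicit
$h=O(n\beta)$.
\end{theorem}
\begin{proof}
By Jacobi's identity, the minors of order $k$ of $R$ are, up to sign, the
minors of order $n-k$ of $\lambda I-A$ divided by $P$. The monic gcd of the
latter minors is $P/\Phi_k$. Hence:
\begin{itemize}
\item[$(*)$] the products of $\Phi_k$ by the minors of order $k$ of $R$ are
integer polynomials with no common complex root.
\end{itemize}
By the Cauchy-Binet formula, $\Phi_k$ times a minor of order $k$ of $XRX'$ is
in $\Z[\lambda]$ for all integer matrices $X,X'$. This proves the first claim.

For $u\in\Z^n$, expansion along the last row gives
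\begin{equation}\label{eq:lastrow}
f_k\,u^TRW_kc_k=\Phi_k\det\big((u_1,\dots,u_{k-1},u)^TRW_k\big),
\end{equation}
and the right-hand side is a polynomial. By (\ref{eq:rel}), $f_kc_k$ is a
relation of $W_k$, which is the second claim.

On the circle $|\lambda|=2^\beta$, the spectral norm of $R$ is at most $1$. So
the minors of $H_k$ are at most $(nS)^{2n}$ in absolute value there, while
$|\Phi_{k-1}|\leq2^{n(\beta+1)}$. By Cauchy's inequalities, the product of
these two bounds is a bound for the coefficients of $c_k$. Finally
$\deg c_k\leq n$, because $H_k$ vanishes at infinity. As
$\log(nS)=O(\beta)$, the last claim follows.
\end{proof}

Fix a power of two $m\leq n$, to be chosen later. Let $\Pi_k$ be the orthogonal
projector on $\ker f_k(A)$. For $k\leq r$ we take
\[ v_k=W_k[c_k]\quad\mbox{if }k\leq m,\qquad
v_k=\mbox{a nonzero multiple of }\Pi_kw_k\quad\mbox{if }k>m. \]
We call the first chains \emph{long} and the others \emph{short}. Two more
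conditions are needed.
\begin{itemize}
\item[(C2)] The polynomials $\Delta_1,\dots,\Delta_n$ are prime to $f_1$.
\item[(C3)] The chains of $v_1,\dots,v_r$ form a basis.
\end{itemize}

\begin{lemma}\label{le:prob}
Conditions (C1), (C2) and (C3) hold together with probability at least $9/10$.
\end{lemma}
\begin{proof}
Regard the entries of $U$ and $W$ as variables. By Lemma \ref{le:hankel}, (C1)
holds outside the zeros of at most $n$ nonzero minors, each of degree at most
$2n$.

Let $\alpha$ be a root of $f_1$. By $(*)$, we get $\Delta_k(\alpha)\neq0$ when
$U_k$ and $W_k$ consist of suitable columns of the identity. So (C2) holds
outside the zeros of at most $n^2$ nonzero polynomials of degree at most $2n$.

For (C3) we may take $v_k=\Pi_kw_k$ when $k>m$. The determinant of the chains
is then a polynomial of degree at most $2n^2$. To see that it is not zero, let
$w_1,\dots,w_r$ be the generators of a Frobenius basis. Let $u_k^T$ take the
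value $1$ on $A^{\delta_k-1}w_k$ and $0$ on the other vectors of that basis.
Then $H_r=\diag(1/f_1,\dots,1/f_r)$. Hence $c_k=(0,\dots,0,1)^T$ and $v_k=w_k$
for all $k\leq r$, and the determinant does not vanish.

The degrees add up to at most $6n^3=S/10$, and the Schwartz-Zippel lemma ends
the proof.
\end{proof}

\subsection{The long chains}

The vectors $c_k$ have degree up to $n$, which makes them too large to compute.
We replace them, modulo each prime, by vectors of low degree that define the
same $v_k$. These come from a triangular factorization modulo the square of an
invariant factor. Storjohann uses a related control of the precision by
invariant factors for matrix inversion.

\subsubsection{A triangular factorization}

Let $g\in\Fp[\lambda]$ be nonconstant, and let $\mathcal O$ be the ring of
fractions whose denominator is prime to $g$. Let $D=\diag(g_1,\dots,g_s)$ with
$g_s\mid\dots\mid g_1\mid g$. We say that a matrix $M$ \emph{splits} if
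$M=CD\Lambda$, where $C$ is unit upper triangular over $\mathcal O$, and
$\Lambda$ is lower triangular and invertible over $\mathcal O$. Such a
factorization is unique.

\begin{lemma}\label{le:split}
Suppose that $M=CD\Lambda$ splits.
\begin{itemize}
\item[(a)] Every $M'\equiv M \pmod{g^2}$ splits, and its lower factor is
congruent to $\Lambda$ modulo $g$.
\item[(b)] From $M$ modulo $g^2$, one computes $\Lambda$ modulo $g$ in
$\sO(s^\omega\deg g)$ operations in $\Fp$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Since every $g_i$ divides $g$, we have $C^{-1}M'\Lambda^{-1}=D(I+gZ)$ with
$Z$ over $\mathcal O$. The elements of $1+g\mathcal O$ are units. Elimination
from the last index to the first therefore gives $I+gZ=C_0\Lambda_0$, with
$C_0$ unit upper triangular, $\Lambda_0$ lower triangular, and both congruent
to $I$ modulo $g$. The matrix $DC_0D^{-1}$ is over $\mathcal O$, because
$g_j\mid g_i$ for $i\leq j$. The required factorization is
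\[ M'=(C\,DC_0D^{-1})\,D\,(\Lambda_0\Lambda). \]

(b) We compute polynomial matrices $C',\Lambda'$ of the required types with
$C'D\Lambda'\equiv M \pmod{g^2}$. By (a), this is enough. For $s=1$, we divide
the residue of $M$ by $g_1$. For $s>1$, cut the indices into two halves:
\[ M=\begin{pmatrix}
C_{11}D_1\Lambda_{11}+C_{12}D_2\Lambda_{21} & C_{12}D_2\Lambda_{22}\\
C_{22}D_2\Lambda_{21} & C_{22}D_2\Lambda_{22}
\end{pmatrix}. \]
The block $M_{22}$ splits, and a recursive call returns $C'_{22}$ and
$\Lambda'_{22}$. Replacing $M_{22}$ by $C'_{22}D_2\Lambda'_{22}$ does not
change $M$ modulo $g^2$. By (a) and uniqueness, we may thus assume that
$C_{22}=C'_{22}$ and $\Lambda_{22}=\Lambda'_{22}$.

Compute $M_{12}\Lambda_{22}^{-1}=C_{12}D_2$ and
$C_{22}^{-1}M_{21}=D_2\Lambda_{21}$ modulo $g^2$. Exact divisions of columns
and of rows give $C'_{12}$ and $\Lambda'_{21}$ such that
$C'_{12}D_2\equiv C_{12}D_2$ and $D_2\Lambda'_{21}\equiv D_2\Lambda_{21}$
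modulo $g^2$. No precision is lost in the Schur complement, because
\[ C'_{12}D_2\Lambda'_{21}\equiv C_{12}D_2\Lambda'_{21}
\equiv C_{12}D_2\Lambda_{21} \pmod{g^2}. \]
So $M_{11}-C'_{12}D_2\Lambda'_{21}$ is congruent to the split matrix
$C_{11}D_1\Lambda_{11}$, and a second recursive call completes $C'$ and
$\Lambda'$. Besides the two calls of half size, we have spent
$\sO(s^\omega\deg g)$ operations.
\end{proof}

\subsubsection{Algorithm}

For each power of two $b\leq m$, we treat together the indices in
$\mathcal I=\{k:\ b/2<k\leq b\}$. Let $g$ be the first $f_k$ with
$k\in\mathcal I$. If $g=1$ there is nothing to do. In any case
$\deg g<2n/b<2d$.

Complete $c_1,\dots,c_b$ with zeros to form the columns of a $b\times b$ matrix
$C$. It is upper triangular, with diagonal $\Delta_0,\dots,\Delta_{b-1}$. Put
\[ D=\diag(f_1,\dots,f_b),\qquad Y=H_bCD. \]
By (\ref{eq:lastrow}), $Y$ is a lower triangular polynomial matrix with
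diagonal $\Delta_1,\dots,\Delta_b$. Let the subscript $\mathcal I$ denote the
trailing principal block, and let $E=\diag(\Delta_{k-1})_{k\in\mathcal I}$.
From $H_b^{-1}=CDY^{-1}$ and the triangular shapes we get
\begin{equation}\label{eq:split}
(H_b^{-1})_{\mathcal I}=(C_{\mathcal I}E^{-1})\,D_{\mathcal I}\,\Lambda,
\qquad \Lambda=E\,Y_{\mathcal I}^{-1},\qquad
\Lambda_{kk}=\Delta_{k-1}/\Delta_k .
\end{equation}

Here a prime $p$ is good if it is good for the width $b$ and divides none of
the resultants of $f_1$ with $\Delta_1,\dots,\Delta_b$. These resultants are
nonzero by (C2). Modulo such a prime the $\Delta_k$ are prime to $g$, so that
(\ref{eq:split}) is a splitting. We take $O(n\beta)$ primes, whose product $q$
exceeds $2^{h+\beta}$, and we do the following modulo each of them.

\begin{enumerate}
\item Compute $F$ by (T4), and scale one column to make $\det F_\infty=1$. By
(\ref{eq:rel}), $N=H_bF$ is a polynomial matrix. Its degree is less than $d$,
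and we get it from the first $d$ terms of
$H_b=\sum_iU_b^TA^iW_b\lambda^{-i-1}$. We have
$\det N/\det F=\Delta_b/\Phi_b$. The second fraction is in lowest terms, and
$\det F$ is monic of degree $\nu_b$. Hence $\det N=\Delta_b$.

\item Compute $N^{-1}$ and $\det N$ modulo $g^2$. For this, draw a constant
matrix $X$ at random and apply block elimination without pivoting to $NX$.
Since $N$ is invertible at each root of $g$, the leading principal minors of
$NX$ are all prime to $g$, except with probability at most
$b^2\deg g/p\leq n^3/p$.

\item Form $H_b^{-1}=FN^{-1}$ modulo $g^2$, and compute $\Lambda$ modulo $g$ by
Lemma \ref{le:split}. Starting from $\Delta_b$, the formula
$\Delta_{k-1}=\Lambda_{kk}\Delta_k$ gives $E$ modulo $g$, and then
$Y_{\mathcal I}=\Lambda^{-1}E$ modulo $g$. As $Y$ is lower triangular, we now
know its whole column $y_k$ modulo $g$, for every $k\in\mathcal I$.

\item The vector $x_k=N^{-1}y_k=F^{-1}f_kc_k$ is polynomial, because $f_kc_k$
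is a relation. Compute it modulo $g$, take its remainder $x'_k$ modulo $f_k$,
and compute
\[ c'_k=\frac{Fx'_k}{f_k}=c_k-F\,\frac{x_k-x'_k}{f_k}. \]
The second expression shows that $c'_k$ is polynomial and that
$W_b[c'_k]=W_b[c_k]$. The first one shows that $\deg c'_k<d$.
\end{enumerate}

Chinese remaindering turns the $c'_k$ into integer vectors
$\sum_{l<d}\gamma_{k,l}\lambda^l$. For $k\in\mathcal I$, $k\leq r$ and
$0\leq i\leq\delta_k$, let $t_{k,i}$ be the residue modulo $q$, with entries in
$(-q/2,q/2]$, of
\begin{equation}\label{eq:product}
\sum_{l<d}(A^{i+l}W_b)\,\gamma_{k,l}.
\end{equation}
The matrices in this sum are in the table, since $i+l<3d$. We have
$t_{k,i}\equiv A^iv_k \pmod q$, and so $t_{k,i}=A^iv_k$ by Theorem
\ref{th:minors}.

Finally we check that the entries of the $t_{k,i}$ are at most $2^h$ in
absolute value. Whatever the $\gamma_{k,l}$ are, $At_{k,i}-t_{k,i+1}$ is
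divisible by $q$. After the check, its entries are at most $2^{h+\beta}<q$ in
absolute value. So the check proves that $At_{k,i}=t_{k,i+1}$, even after
unlucky random choices, and it needs no multiplication by $A$.

\subsubsection{Complexity}

We compute the matrices $U_b^TA^iW_b$, $i\leq2d$, once over $\Z$, at the cost
$\sO(nb^{\omega-1}d^2\beta)\leq\sO(n^3\beta)$. Steps 1 to 4 involve only
$b\times b$ matrices of degree $O(d)$, and cost $\sO(b^\omega d)$ for each
prime. With the reductions and the Chinese remaindering, this makes
$\sO(n^2b^{\omega-1}\beta)$ for all primes.

The sums (\ref{eq:product}) are coefficients of the product of the $n\times b$
matrix $\sum_{i\leq3d}A^iW_bt^i$ by the matrix with columns
$\sum_l\gamma_{k,l}t^{d-1-l}$. The first factor has coefficients of only
$O(d\beta)$ bits, against $O(n\beta)$ for the second. We therefore cut each
coefficient of the second into $b$ digits of $O(d\beta)$ bits, which replaces
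each of its columns by $b$ columns. After Kronecker substitution we have one
product of an $n\times b$ matrix by a $b\times b^2$ matrix, with entries of
$O(d^2\beta)$ bits. Putting the digits together and reducing modulo $q$ costs
$\sO(nb^2d^2\beta)=\sO(n^3\beta)$. The cost of all the long chains is thus
\begin{equation}\label{eq:long}
\sO\Big(\big(n^3+n^2m^{\omega-1}
+\max_{b\leq m}\,(n/b)^2\,\MM(n,b,b^2)\big)\,\beta\Big).
\end{equation}

\subsection{The short chains}

This part is needed only if $r>m$. As in Storjohann's inversion algorithm, we
obtain the fractional part of a rational vector from an outer product formula,
and its integer part from a few primes. Here the integer part is always small,
because an orthogonal projector does not increase norms.

\subsubsection{Algorithm}

Let $f$ be one of $f_{m+1},\dots,f_r$, and let $\delta$ be its degree. We treat
together the $m_f$ indices $k>m$ such that $f_k=f$.

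\begin{enumerate}
\item Compute $f(A)$ by Horner's rule. Let $M$ consist of a maximal set of rows
of $f(A)$ that are independent modulo a random prime. This prime is good if it
does not divide a fixed nonzero minor of largest order, and then
$\ker M=\ker f(A)$. If $M$ is empty, take $v_k=w_k$ and compute the $A^iv_k$
directly. Otherwise $G=MM^T$ is nonsingular, and $\Pi=I-M^TG^{-1}M$ is the
orthogonal projector on $\ker M$.

\item Apply (T5) to $G$, and let $s$ be the largest $s_j$. We take
$v_k=s\,\Pi w_k$. It is an integer vector, and
\begin{equation}\label{eq:outer}
A^iv_k\equiv-\sum_j\frac{s}{s_j}\,(A^iM^T\xi_j)\,(\eta_j^TMw_k) \pmod s .
\end{equation}
Compute the vectors $A^iM^T\xi_j$, $0\leq i\leq\delta$, and the numbers
$\eta_j^TMw_k$, all modulo $s_j$.

\item Each entry of (\ref{eq:outer}) has the form $\sum_j(s/s_j)a_j$, where
$a_j$ is a product of two known residues modulo $s_j$. Evaluate it by
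$\sigma_1=a_1$ and $\sigma_j=(s_j/s_{j-1})\,\sigma_{j-1}+a_j \bmod s_j$.

\item For $i\leq\delta$, the entries of $A^iv_k$ are at most
$s\,2^{\delta\beta}nS$ in absolute value. Take $O(\delta\beta)$ primes whose
product exceeds $2^{\delta\beta+1}nS$. They are good if they do not divide $s$,
which we check. Modulo each of them, compute $\Pi$ and then the $A^iv_k$ by
matrix products. Chinese remaindering with the residues of step 3 gives the
$A^iv_k$ exactly.
\end{enumerate}

\subsubsection{Complexity}

The entries of $M$ and $G$ have $O(\delta\beta)$ bits. Hence
\[ \sum_j\log s_j=\log\det G=O(n\delta\beta). \]
Step 1 and the call to (T5) cost $\sO(n^\omega\delta^2\beta)$.

Consider a family of vectors, the $j$-th one reduced modulo $s_j$. Cutting
their entries into digits of $\lceil\delta\beta\rceil$ bits gives $O(n)$
vectors in all. The whole family can therefore be multiplied by a matrix of
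dimensions at most $n$, with entries of $O(\delta\beta)$ bits, and reduced
again, in $\sO(n^\omega\delta\beta)$. Step 2 makes $\delta+2$ such products.
The modular computations of step 4 cost $\sO(n^\omega\delta)$ for each prime.
Both are within $\sO(n^\omega\delta^2\beta)$.

Step 3 and the final remaindering cost $\sO(n\delta\beta)$ for each of the
$nm_f(\delta+1)$ entries. Now $\delta\leq n/m$ and $\sum_fm_f\deg f\leq n$.
There are at most $n/m$ polynomials $f$, since their degrees are distinct. The
expected cost of all the short chains is thus
\begin{equation}\label{eq:short}
\sO\big((n^4/m+n^\omega(n/m)^3)\,\beta\big).
\end{equation}

\subsection{The whole algorithm}\label{sec:algo}

Let $\mu=8/9$ for parts (i) and (ii) of Theorem \ref{th:main}, and
$\mu=1/(\omega-1)$ for part (iii). We repeat the following attempt until it
succeeds.
\begin{itemize}
\item Compute $f_1,\dots,f_r$ by a majority vote among $O(\log n)$ runs of
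(T3), so that the probability of error is at most $1/(10n)$. Check that they
are monic, that $f_{k+1}\mid f_k$, and that their degrees add up to $n$.
\item Let $m$ be the largest power of two not exceeding $\min(2r-1,n^\mu)$.
Then $m\geq r$ or $m>n^\mu/2$.
\item Draw $U$ and $W$. Compute the tables, the long chains and the short
chains, including the extra vectors $A^{\delta_k}v_k$.
\item Check that $f_k(A)v_k=0$, by a linear combination of the computed
vectors. Check that the matrix of the chains is invertible modulo a random
prime, which is good if it does not divide the determinant of that matrix.
\end{itemize}
The last checks cost $\sO(n^\omega)$ plus an amount softly linear in the size
of the chains. This size is $O(n^3\beta)$ for the long chains and
$O(n^4\beta/m)$ for the short ones.

\paragraph{Correctness.}
In an attempt that does not fail, the computed vectors are exactly the iterates
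$A^iv_k$ of the first ones. The checks then prove that they form a basis in
which $A$ is the direct sum of the companion matrices of the $f_k$. By
uniqueness this is the Frobenius form, so the answer of (T3) is certified too.

\paragraph{Probability.}
An attempt draws $\sO(n\beta)$ primes. Each must avoid the divisors of a
nonzero integer of $(n\beta)^{O(1)}$ bits, which is fixed before the prime is
drawn. We draw them between $(n\beta)^\kappa$ and $2(n\beta)^\kappa$. For a
large enough constant $\kappa$, they are distinct and good, and all the
matrices $X$ are suitable, except with probability $1/10$.

We stop an attempt after ten times the bound on its expected cost for the worst
value of $r$. This limit is $\sO(n^4\beta)$, so attempts with wrong invariant
factors add only $\sO(n^3\beta)$ to the expected cost. There are four causes of
failure: (T3), the choice of $U$ and $W$ (Lemma \ref{le:prob}), the other
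random choices, and the time limit. Each has probability at most $1/10$. Hence
fewer than two attempts are needed on average.

\paragraph{Cost.}
The expected cost is (\ref{eq:long}) if $m\geq r$. Otherwise it is the sum of
(\ref{eq:long}) and (\ref{eq:short}), and $n^\mu/2<m\leq n^\mu$.

For (iii), cutting into square blocks gives $\MM(n,b,b^2)=O(nb^\omega)$. So
(\ref{eq:long}) is $\sO(n^3m^{\omega-2}\beta)$, which is the announced bound
because $m\leq\min(2r,n^\mu)$. If $m<r$, then $n^4/m=O(n^3m^{\omega-2})$. The
second term of (\ref{eq:short}) is dominated by the first, since
$2(1-\mu)\leq4/7<3-\omega$.

For (i) and (ii) we use (T2). If $b\leq\sqrt n$, cutting the $n$ rows into
blocks of $b^2$ gives $\MM(n,b,b^2)=O(nb^{2+\eps})$. If $b>\sqrt n$, put
$s=\lceil n/b\rceil$ and $t=\lceil b^2/n\rceil$. Then $n\leq s^2t$,
$b\leq st$ and $b^2\leq s^2t^2$. We apply the algorithm of shape $(s^2,s,s^2)$
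to blocks that are multiplied with the shape $(t,t,t^2)$, and get
$\MM(n,b,b^2)=O(s^{4+\eps}t^{25/8+\eps})$. As $s^6t^3=O(n^3)$, we have in both
cases
\[ (n/b)^2\,\MM(n,b,b^2)=O\big(n^{3+\eps}\max(1,b^2/n)^{1/8}\big). \]
For $\mu=8/9$, and up to $\eps$, the exponents of $n$ in the three terms of
(\ref{eq:long}) and the two terms of (\ref{eq:short}) are at most
\[ 3,\qquad 2+\frac89\cdot\frac54=\frac{28}9,\qquad 3+\frac7{72},\qquad
4-\frac89=\frac{28}9,\qquad \frac94+\frac13 . \]
This gives (i). If $r\leq\sqrt n$ and $n$ is large, then $r\leq m<2\sqrt n$.
There is no short chain, and (\ref{eq:long}) is $\sO(n^{3+\eps}\beta)$. This
gives (ii). Theorem \ref{th:main} is now proved for the Frobenius form.

\section{The rational Jordan normal form}

\subsection{From the Frobenius form to the rational Jordan form}

Each chain is converted separately. Let $v,Av,\dots,A^{\delta-1}v$ be a chain
with invariant factor $f$. The vector $z(\lambda)=f(\lambda)R(\lambda)v$ is
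polynomial by (\ref{eq:rel}). It is the polynomial part of
$f(\lambda)\sum_{i<\delta}A^iv\,\lambda^{-i-1}$, and
\[ (\lambda I-A)\,z(\lambda)=f(\lambda)\,v . \]
We expand $z$ as Parisse and Vaughan expand $B(\lambda)$ at an eigenvalue. Let
$z^{[j]}$ be the $j$-th derivative of $z$ divided by $j!$, with $z^{[-1]}=0$.
Let $Q$ be an irreducible factor of $f$, of multiplicity $e$. From now on $d$
is the degree of $Q$, as in (\ref{eq:block}). Differentiating gives
\begin{equation}\label{eq:taylor}
Az^{[j]}\equiv\lambda z^{[j]}+z^{[j-1]} \pmod Q,\qquad 0\leq j<e.
\end{equation}
For a polynomial $g$, let $\ell(g)$ be the coefficient of $\lambda^{-1}$ in the
expansion of $g/Q$ at infinity. It depends only on $g$ modulo $Q$. Applying
$\ell$ to each entry, we define the integer vectors
\[ v_{j,l}=\ell(\lambda^lz^{[j]}). \]

\begin{theorem}\label{th:jordan}
As $Q$ runs over the irreducible factors of $f$, the vectors $v_{j,l}$ with
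$0\leq j<e$ and $0\leq l<d$ form a basis of the space spanned by the chain. For
each $Q$, the matrix of $A$ on $v_{0,0},\dots,v_{0,d-1},\dots,v_{e-1,d-1}$ is
the block (\ref{eq:block}) with $e$ copies of $C_Q$.
\end{theorem}
\begin{proof}
Multiply (\ref{eq:taylor}) by $\lambda^l$ and apply $\ell$. Together with
$\ell(Qz^{[j]})=0$, this gives
\[ Av_{j,l}=v_{j,l+1}+v_{j-1,l},\qquad v_{j,d}=-\sum_{l<d}q_lv_{j,l}. \]
These relations are the columns of (\ref{eq:block}).

Since $f$ is monic, the $\delta$ coefficients of $z$ are a basis of the space
spanned by the chain. It is therefore enough to show that the linear map
$g\mapsto(\ell(\lambda^lg^{[j]}))_{Q,j,l}$, from the polynomials of degree less
than $\delta$ to $\Q^\delta$, is injective. Let $g$ be in its kernel. If the
remainder of $g^{[j]}$ modulo $Q$ were nonzero of degree $a$, then
$\ell(\lambda^{d-1-a}g^{[j]})$ would be its leading coefficient. So $Q$ divides
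$g^{[j]}$ for all $j<e$. As $Q$ has simple roots, $Q^e$ divides $g$. Hence $f$
divides $g$, and $g=0$.
\end{proof}

\subsection{Complexity}

The factorization of $f_k$ follows from that of $P$ by at most $2n$ trial
divisions, each of cost $\sO(\delta_k^2\beta)$. For all $k$ this is
$\sO(n^3\beta)$.

Suppose that the entries of a chain of length $\delta$ have at most $h$ bits,
where $h\geq\delta\beta$. The coefficients of $z$ and of its derivatives have
$O(h)$ bits. The bound on the roots of $Q$ gives
$|\ell(\lambda^i)|\leq2^{i\beta}$. So the vectors $j!\,v_{j,l}$ have entries of
$O(h)$ bits. We compute them modulo a power of two with $O(h)$ bits, which is
possible because we divide only by monic polynomials. At the end we lift them
to $\Z$ and divide by $j!$.

For one row, a polynomial product gives the entry $g$ of $z$, and a remainder
tree gives $g$ modulo all the $Q^e$. The derivatives of order less than $e$ are
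then found modulo $Q$ by the splitting of van der Hoeven-Lecerf. Let
$e'=\lceil e/2\rceil$. The remainder of $g$ modulo $Q^e$ determines $g$ modulo
$Q^{e'}$, and the $e'$-th derivative of $g$ modulo $Q^{e-e'}$, and we recurse
on these two polynomials. For each $j$, one division of series by $Q$ then
gives the $d$ values of $\ell$. In all, a row takes $\sO(\delta)$ operations on
numbers of $O(h)$ bits, and the chain takes $\sO(n\delta h)$ bit operations.

We have $h=O(n\beta)$ for a long chain and $h=O(n\delta\beta)$ for a short one.
The conversion therefore costs $\sO(n^3\beta)$ for the long chains and
$\sO(n^4\beta/m)$ for the short ones. This is within (\ref{eq:long}) and
(\ref{eq:short}), and the proof of Theorem \ref{th:main} is complete.

\subsection{Example}

We illustrate the formulas on a test matrix of Parisse and Vaughan, with
$U=W=I$:
\[ A=\begin{pmatrix}3&2&-2\\-1&0&1\\1&1&0\end{pmatrix},\qquad
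f_1=(\lambda-1)^2,\qquad f_2=\lambda-1. \]
We find
\[ H_2=\frac1{(\lambda-1)^2}
\begin{pmatrix}\lambda+1&2\\-1&\lambda-2\end{pmatrix},\qquad
\Delta_1=\lambda+1,\qquad \Delta_2=\lambda,\qquad
c_2=\begin{pmatrix}-2\\ \lambda+1\end{pmatrix}. \]
Hence $v_1=w_1$ and $v_2=-2w_1+(A+I)w_2=(0,1,1)^T$, which is an eigenvector.
For the first chain $z=(\lambda+1,-1,1)^T$, so that $v_{0,0}=(2,-1,1)^T$ and
$v_{1,0}=(1,0,0)^T$. The result is
\[ T=\begin{pmatrix}2&1&0\\-1&0&1\\1&0&1\end{pmatrix},\qquad
T^{-1}AT=\begin{pmatrix}1&1&0\\0&1&0\\0&0&1\end{pmatrix}. \]

\subsection{Limits of the algorithm}\label{sec:limits}

No algorithm that writes $T$ out can have a bound $\sO(n^\theta\beta)$ with
$\theta<3$, even for $r=1$.

\begin{theorem}\label{th:lower}
Let $p>n$ be prime. Let $A$ have the diagonal $1,2,\dots,n$, the entries $p$
just above the diagonal, and zeros elsewhere. Then $r=1$, and the numerators
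and denominators of any nonsingular $T\in\Q^{n\times n}$ with $AT=TJ$ take
$\Omega(n^3\beta)$ bits in all.
\end{theorem}
\begin{proof}
The eigenvalues are distinct integers, so $r=1$ and the columns of $T$ are
eigenvectors. An eigenvector $x$ for the eigenvalue $k$ satisfies
$p\,x_{i+1}=(k-i)x_i$ for $i<n$, and so $x_1\neq0$. The $p$-adic valuations of
$x_1,\dots,x_k$ are therefore $k$ consecutive integers. Their absolute values
add up to at least $(k^2-1)/4$. Hence this column takes at least
$(k^2-1)\log_2(p)/4$ bits. We sum over $k$ and use
$\beta=\log_2(2np)\leq3\log_2p$.
\end{proof}

So the exponent $3$ is optimal for matrices with $r\leq\sqrt n$. For arbitrary
matrices we leave a gap between $3$ and $28/9$. Unlike the algorithm of Parisse
and Vaughan, ours needs random bits, although its answer is always correct. As
in their paper, the cost of factoring $P$ is not counted. The bounds are
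asymptotic, and the algorithm has not been implemented.

\section{References}
\begin{itemize}
\item A. Amanov, M. van den Berg, J. Zuiddam. Multiplying matrices via
polynomials: exposition and barriers. arXiv:2610.30054, 2026.
\item S. Birmpilis, G. Labahn, A. Storjohann. A fast algorithm for computing
the Smith normal form with multipliers for a nonsingular integer matrix.
Journal of Symbolic Computation 116, 2023. arXiv:2111.09949.
\item P. Dey, R. Kannan, N. Ryder, N. Srivastava. Bit complexity of Jordan
normal form and polynomial spectral factorization. arXiv:2109.13956, 2021.
\item J. von zur Gathen, J. Gerhard. Modern Computer Algebra, third edition.
Cambridge University Press, 2013.
\item M. Giesbrecht. Nearly optimal algorithms for canonical matrix forms.
SIAM Journal on Computing 24, 1995.
\item M. Giesbrecht, A. Storjohann. Computing rational forms of integer
matrices. Journal of Symbolic Computation 34, 2002.
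\item P. Giorgi, C.-P. Jeannerod, G. Villard. On the complexity of polynomial
matrix computations. ISSAC 2003.
\item J. van der Hoeven, G. Lecerf. Composition modulo powers of polynomials.
ISSAC 2017.
\item C.-P. Jeannerod, G. Villard. Essentially optimal computation of the
inverse of generic polynomial matrices. Journal of Complexity 21, 2005.
\item E. Kaltofen, M. S. Krishnamoorthy, B. D. Saunders. Parallel algorithms
for matrix normal forms. Linear Algebra and its Applications 136, 1990.
\item E. Kaltofen, G. Villard. On the complexity of computing determinants.
Computational Complexity 13, 2004.
\item V. Neiger, C. Pernet, G. Villard. Computing Krylov iterates in the time
of matrix multiplication. ISSAC 2024. arXiv:2402.07345.
\item B. Parisse, M. Vaughan. Jordan normal and rational normal form
algorithms. arXiv:cs/0412005, 2004.
\item A. Storjohann. On the complexity of inverting integer and polynomial
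matrices. Computational Complexity 24, 2015.
\item P. Uzna\'nski. Rectangular matrix multiplication from polynomial
products. arXiv:2610.10494, 2026.
\item G. Villard. On computing the determinant over a ring. arXiv:2611.07786,
2026.
\end{itemize}

\end{document}
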